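\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Preemptive Online Machine Minimization with Agreeable Deadlines:\\
Factor $3$ for All Jobs and the Optimal Factor $e$ for Loose Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For unit jobs, the best competitive factor in online machine minimization is
$e\approx 2.718$. We ask how much arbitrary execution times add to it when
preemption and migration are allowed, arrival times and deadlines are integers,
and deadlines are agreeable, that is, a job that arrives later is not due
earlier. We give a deterministic $3$-competitive algorithm. The best earlier
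bound known to us for this setting is $72$, and $e$ is a lower bound.
We then show that the optimal factor is exactly $e$ for two classes of agreeable
instances: those in which every job needs at most a $1/e$ fraction of its window,
and those in which window lengths do not increase over time.
All three algorithms choose, at each moment, one time interval and serve every
job in proportion to the work it is forced to do there. No rule of this form has
a factor below $3$ on all agreeable instances. For unrestricted algorithms on
that class, the exact factor in $[e,3]$ remains open.
\end{abstract}

\section{Introduction}

In machine minimization, each job has an arrival time, a deadline and an
execution time, and all deadlines must be met on as few identical machines as
possible. In the online version a job is unknown until it arrives.

Kao, Chen, Rutter and Wagner~\cite{KCRW} studied this problem for unit jobs, as
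a first step towards general execution times. They refuted a claimed factor
of~$2$ for a common deadline~\cite{SY} and placed the optimal factor between
$2.09$ and $5.2$. Their algorithm, \emph{packing-via-density}, opens a fixed
multiple of the largest workload density seen so far. The optimal multiple is
$e$. This was shown by Devanur, Makarychev, Panigrahi and
Yaroslavtsev~\cite{DMPY}, and it also follows from work of Bansal, Kimbrel and
Pruhs~\cite{BKP} on speed scaling.

With general execution times and no preemption, no constant factor is
possible~\cite{Saha}. The preemptive problem goes back to Phillips, Stein, Torng
and Wein~\cite{PSTW}. For an optimum of $m$ machines, Chen, Megow and
Schewior~\cite{CMS18} obtained the factor $O(\log m)$, and Im, Moseley, Pruhs and
Stein~\cite{IMPS} improved it to $O(\log\log m)$.

A standard structured case is that of \emph{agreeable} deadlines, where jobs are
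due in their order of arrival. It contains the common deadline, on which the
lower bounds for unit jobs are built, and it contains systems with one fixed
response time. The work closest to ours is that of Chen, Megow and
Schewior~\cite{CMS14}. For preemptive agreeable instances they prove the factor
$72$, or $18$ if $m$ is given in advance. For jobs that need at most an $\alpha$
fraction of their window they prove $4/(1-\alpha)^2$, and for a common deadline
they prove $4$. Without preemption, and against the non-preemptive optimum, they
prove $16$ for agreeable instances. Their preemptive algorithm schedules tight
and loose jobs on separate machines and guesses $m$ by doubling. The resulting
bounds leave open whether arbitrary execution times are much more expensive than
unit ones.

\paragraph{Our Focus and Contribution.}
We show that under agreeable deadlines they cost at most about $10\%$ more, and
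in two broad cases nothing more. Throughout, arrival times and deadlines are
integers, and preemption and migration are allowed at any real time. For
agreeable instances we give deterministic online algorithms that use
\begin{itemize}
\item at most $3\cdot\OPT$ machines, for arbitrary execution times
(Theorem~\ref{thm:three});
\item at most $\lceil e\cdot\OPT\rceil$ machines, if every job needs at most a
$1/e$ fraction of its window (Theorem~\ref{thm:loose});
\item at most $\lceil e\cdot\OPT\rceil$ machines, for arbitrary execution times,
if window lengths do not increase (Theorem~\ref{thm:monotone}).
\end{itemize}
The factor $e$ is optimal on both classes, also for randomized algorithms.

The algorithms do not compute or guess the optimum. At time $t$ they choose one
interval, using only the windows of the released jobs, and run each job at a
multiple of its own share of the density of that interval. The bound on the
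number of machines is then immediate. The difficulty is to choose the intervals
so that every job finishes, whatever its execution time and whatever arrives
later.

Two ideas are taken from earlier work. Giving each job its own processing rate
goes back to the Average Rate algorithm of Yao, Demers and Shenker~\cite{YDS}.
For a fixed deadline $d$, the interval $[d-e(d-t),d]$ and the rate $1/(d-t)$
appear in the analyses of~\cite{BKP,DMPY}. There they certify the feasibility of
earliest-deadline-first, separately for each $d$. That certificate may run a job
after its own deadline, and it does not have to keep a long job on one machine
at a time. We need a single choice of intervals that meets both requirements for
all jobs.

We do not determine the exact factor for all agreeable instances.
Theorem~\ref{thm:barrier} shows that rules of our form cannot go below $3$.

\section{Notation, Model, and Preliminary Statements}

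This section fixes the model, defines the rules we use, and collects three
analytic lemmas.

\subsection{Job Model}

An instance $\J$ is a finite set of jobs. Job $j$ has integer arrival time
$r_j$, integer deadline $d_j$, and execution time $p_j$ with
$0<p_j\le d_j-r_j$. Its \emph{window} is $I_j=[r_j,d_j]$ and its \emph{laxity}
is $\ell_j=|I_j|-p_j$. It is \emph{$\alpha$-loose} if $p_j\le\alpha|I_j|$.
The instance is \emph{agreeable} if $r_i<r_j$ implies $d_i\le d_j$. It has
\emph{non-increasing windows} if $r_i\le r_j$ implies $|I_i|\ge|I_j|$.
We write $x^+=\max\{x,0\}$.

\subsection{Job Scheduling}

A feasible schedule processes each job $j$ for $p_j$ time units inside $I_j$.
At any moment a machine runs at most one job and a job runs on at most one
machine. Let $\OPT(\J)$ be the least number of machines that admits a feasible
schedule. For an interval $K$, let
\[
 w_j(K)=\bigl(|I_j\cap K|-\ell_j\bigr)^+ .
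\]
Job $j$ is idle for exactly $\ell_j$ time units of its window, so every feasible
schedule runs it for at least $w_j(K)$ time units in $K$. This gives the standard
density bound
\begin{equation}\label{eq:density}
 \sum_{j\in\J}w_j(K)\le |K|\cdot\OPT(\J).
\end{equation}

\subsection{Online Job Scheduling}

At time $t$ an online algorithm knows the set $\J(t)$ of jobs with $r_j\le t$.
Jobs with the same arrival time are revealed together. Let $D(t)$ be the largest
deadline in $\J(t)$. An algorithm is \emph{$c$-competitive} on a class of
instances if it always meets all deadlines and uses at most $c\cdot\OPT(\J)+b$
machines, for a constant $b$. For a randomized algorithm we count the expected
number of machines. We allow exact computation with real numbers.

\begin{definition}
An \emph{interval rule with factor $c$} chooses, at each time $t$ with
$t<D(t)$, an interval $K_t$ of positive length. The choice depends only on $t$
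and $\J(t)$, and is measurable in $t$. For $t\in[r_j,d_j)$, the rule offers job
$j$ the rate
\[
 \rho_j(t)=\min\Bigl\{1,\ \frac{c\,w_j(K_t)}{|K_t|}\Bigr\}.
\]
The rule is \emph{feasible} on an instance if
$\int_{I_j}\rho_j(t)\,dt\ge p_j$ for every job $j$.
\end{definition}

\begin{lemma}\label{lem:rule}
An interval rule with factor $c$ yields a deterministic online algorithm that
uses at most $\lceil c\cdot\OPT(\J)\rceil$ machines and meets all deadlines on
every instance $\J$ on which the rule is feasible.
\end{lemma}

\begin{proof}
Let $k$ be an integer. No job arrives during $(k,k+1)$, so the rates on
$[k,k+1)$ are known at time $k$. Give each job whose window contains this slot
the amount $\int_k^{k+1}\rho_j$ of work, or its remaining work if that is
smaller. Each amount is at most $1$. By~\eqref{eq:density}, their sum is at most
$c\cdot\OPT(\J(k))$. McNaughton's wrap-around rule~\cite{McN} schedules these
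amounts within the slot on $\lceil c\cdot\OPT(\J(k))\rceil$ machines.
Feasibility of the rule means that every job receives all its work in time.
\end{proof}

\subsection{Technical Helper Lemmas}

The next three lemmas are used in Theorems~\ref{thm:three}, \ref{thm:loose}
and~\ref{thm:monotone}, respectively. They can be skipped on a first reading.

\begin{lemma}\label{lem:three}
Let $U_0,U_1\in[\frac13,1]$, $t_0=(1-U_0)/2$ and $t_1=(1+U_1)/2$. Let $u$ be a
positive measurable function on $(t_0,t_1)$ such that
\begin{align}
 u(t)&\le\max\{t,U_0\},\qquad u(t)\le\max\{1-t,U_1\},\label{eq:u1}\\
 3u(t)&\le 1+2(U_0-t)^++2(t-1+U_1)^+.\label{eq:u2}
\end{align}
Then
\[
 \int_{t_0}^{t_1}\frac{dt}{\max\{u(t),\min\{U_0,U_1\}\}}\ \ge\ 1 .
\]
\end{lemma}

\begin{proof}
The substitution $t\mapsto1-t$ exchanges the roles of $U_0$ and $U_1$, so assume
$U_1\le U_0$. Put $M(t)=(1+2U_0-2t)/3$. If $t\ge1-U_1$, then $u(t)\le U_1$
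by~\eqref{eq:u1}. Otherwise $u(t)\le1-t$ by~\eqref{eq:u1}, and
$u(t)\le\max\{\frac13,M(t)\}$ by~\eqref{eq:u2}. So the denominator is at most
\[
 g(t)=\max\bigl\{U_1,\ \min\{M(t),1-t\}\bigr\}.
\]
Note that $M(t_0)=U_0$. The lines $M(t)$ and $1-t$ meet at height $C=2U_0-1$,
at the time $1-C\ge t_0$.

\medskip\noindent\emph{Case 1: $C\le U_1$.}
Then $U_0\le(1+U_1)/2\le2U_1$, and hence $M(t_1)=(2U_0-U_1)/3\le U_1$. The
function $\max\{U_1,M\}$ is convex and at least $g$. It equals $U_0$ at $t_0$
and $U_1$ at $t_1$, so its mean on $[t_0,t_1]$ is at most
$(U_0+U_1)/2=t_1-t_0$. By Jensen's inequality,
\begin{equation}\label{eq:case1}
 \int_{t_0}^{t_1}\frac{dt}{\max\{U_1,M(t)\}}\ge1 .
\end{equation}

\medskip\noindent\emph{Case 2: $C>U_1$.}
Now $g$ equals $M$ on $[t_0,1-C]$, equals $1-t$ on $[1-C,1-U_1]$, and equals
$U_1$ on $[1-U_1,t_1]$. Thus $\int_{t_0}^{t_1}dt/g=F(U_1)$, where
\[
 F(U)=\frac32\ln\frac{U_0}{C}+\ln\frac CU+\frac{3U-1}{2U}.
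\]
Since $F'(U)=(1-2U)/(2U^2)$, the minimum of $F$ on $[\frac13,C]$ is attained at
an endpoint. The value $F(C)$ is the integral in~\eqref{eq:case1} for $U_1=C$,
so $F(C)\ge1$. For the other endpoint, use $\ln z\ge2(z-1)/(z+1)$ for $z\ge1$:
\[
 F\bigl(\tfrac13\bigr)=\frac32\ln\frac{U_0}{C}+\ln(3C)
 \ \ge\ \frac{3-3U_0}{3U_0-1}+\frac{6U_0-4}{3U_0-1}=1 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:kernel}
Let $R$ be a non-decreasing real function on $[-1,1]$. For $w\in[0,1]$ put
$\bar R(w)=\int_0^1e^{-v}R(w-v)\,dv$. Then
\[
 \Phi(R):=e\int_0^1e^{-w}\bigl(R(w)-\bar R(w)\bigr)\,dw-\bar R(1)\ \ge\ 0 .
\]
\end{lemma}

\begin{proof}
The functional $\Phi$ is linear and vanishes on constants. Up to a null set, $R$
is a constant plus a non-negative mixture of the step functions
$\mathbf 1[w\ge s]$ with $s\in[-1,1]$. So it suffices to consider such a step.

If $s\le0$, then $R=1$ and $\bar R\le1-1/e$ on $[0,1]$. Hence
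$\Phi(R)\ge\int_0^1e^{-w}dw-(1-1/e)=0$.

If $s>0$, then $R(w)-\bar R(w)$ is $0$ for $w<s$ and $e^{s-w}$ for $w\ge s$, and
$\bar R(1)=1-e^{s-1}$. Hence
\[
 \Phi(R)=\frac{e^{1-s}-e^{s-1}}2-1+e^{s-1}=\cosh(1-s)-1\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cap}
Let $0<p\le D$ and $0<u\le\min\{D/e,\ (D-p)/(e-1)\}$. Then
$\int_u^D\min\{1,p/s\}\,ds\ge p$.
\end{lemma}

\begin{proof}
If $p\le u$, the integral is $p\ln(D/u)\ge p$. Otherwise it is
$p\ln(D/p)+p-u$, and we need $p\ln(D/p)\ge u$. For $p\le D/e$ this holds because
$p\ln(D/p)\ge p>u$. For $p\in[D/e,D]$, the function $p\ln(D/p)-(D-p)/(e-1)$ is
concave in $p$ and vanishes at both ends of the range. So it is non-negative.
\end{proof}

\section{Problem Complexity}

We first recall why no algorithm beats $e$. We then show that interval rules
face the higher barrier $3$.

\subsection{The Lower Bound $e$}

The following bound is that of~\cite{BKP,DMPY}. We repeat the argument to confirm
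that it covers preemption, randomization and arbitrarily loose jobs.

\begin{lemma}[\cite{BKP,DMPY}]\label{lem:lower}
Let $\alpha>0$ and $c<e$. No online algorithm, deterministic or randomized, is
$c$-competitive on instances of $\alpha$-loose unit jobs with a common deadline.
\end{lemma}

\begin{proof}
Take integers $n$ and $q\ge1/\alpha$, and a multiple $N$ of $n!$. The common
deadline is $T=qn$. For $s=n,n-1,\dots,1$, release $N/s$ unit jobs at time
$T-qs$. Let $\J_s$ be the set of jobs released by time $T-qs$. Unit jobs can be
scheduled on as many machines as the ceiling of their maximum
density~\cite[Lemma~2]{KCRW}. Therefore
\[
 \OPT(\J_s)\le1+\max_{s\le x\le n}\frac{N}{qx}\Bigl(\frac1s+\ln\frac xs\Bigr)
 \le1+\frac{N}{qs}\,e^{1/s-1},
\]
where we used $a+\ln z\le ze^{a-1}$.

During the $q$ time units after $T-qs$, an algorithm cannot distinguish the
instance from $\J_s$. If it is $c$-competitive, its expected work in this period
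is at most $q(c\cdot\OPT(\J_s)+b)$. Let $H_n=\sum_{s\le n}1/s$. Summing over $s$
and using $e^{1/s}\le1+2/s$ gives
\[
 NH_n\le\frac ce\,N(H_n+4)+qn(c+b).
\]
Let $N\to\infty$ and then $n\to\infty$. We obtain $c\ge e$.
\end{proof}

These instances are agreeable and have non-increasing windows. So the bound
applies to every class considered in this paper.

\subsection{Why Interval Rules Need Factor $3$}

\begin{theorem}\label{thm:barrier}
An interval rule that is feasible on all agreeable instances has factor at
least $3$.
\end{theorem}

\begin{proof}
Let $c$ be the factor and let $T\ge2$ be an integer. For $k=0,\dots,T-1$, take
two jobs of laxity zero, with windows $[0,k+1]$ and $[k,T]$. Add a unit job $j$
with window $[0,T]$. This instance is agreeable.

Job $j$ has a positive rate only if $|K_t|>T-1$, and its rate is then at most
$c/(T-1)$. A job of laxity zero must have rate $1$ almost everywhere in its
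window. So for almost all $t\in(k,k+1)$ we have
$|K_t|\le c\cdot\min\{k+1,\,T-k\}$. Hence $j$ receives work only in slots with
\[
 \frac{T-1}{c}-1\le k\le T-\frac{T-1}{c}.
\]
There is at least one such slot, and there are at most $T+2-2(T-1)/c$ of them.
As $j$ needs one unit of work, $1\le c(T+2)/(T-1)-2$. Now let $T\to\infty$.
\end{proof}

\section{$3$-Competitive Packing-via-Density}

The instance above suggests what a good interval must look like. To serve jobs
of laxity zero that have just arrived or are about to expire, it should keep $t$
in its middle third. It must be short when a short window is nearby, and yet it
must cover long windows for long enough. The following rule balances these
demands.

\paragraph{The algorithm.}
At time $t<D(t)$, let $\W(t)$ consist of the windows of all jobs in $\J(t)$,
including expired ones, and the \emph{virtual} window $[t,D(t)]$. The virtual
window stands for the jobs that may still arrive. For $W=[r_W,d_W]\in\W(t)$, put
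\[
 x_W=t-r_W,\qquad y_W=(d_W-t)^+ .
\]
Use the interval rule with factor $3$ and $K_t=[t-\lambda,\ t+\mu]$, where
\[
 \lambda=\min_{W\in\W(t)}(x_W+2y_W),\qquad
 \mu=\min_{W\in\W(t)}(2x_W+y_W).
\]

Write $u(t)=|K_t|/3=(\lambda+\mu)/3$. This is positive, since $x_W+y_W>0$ for
every $W$. Using the same window in both minima gives
\begin{equation}\label{eq:same}
 u(t)\le x_W+y_W\qquad\text{for all }W\in\W(t).
\end{equation}

\paragraph{Feasibility.}
Fix a job of an agreeable instance. Let $I=[r,d]$ be its window, $p$ its
execution time, $\ell$ its laxity and $\rho$ its rate. Call a time $t\in(r,d)$
\emph{good} if $\rho(t)\ge\min\{1,p/u(t)\}$, and \emph{bad} otherwise. At a bad
time,
\begin{equation}\label{eq:bad}
 I\not\subseteq K_t\qquad\text{and}\qquad |I\cap K_t|-\ell<u(t).
\end{equation}

The plan is as follows. The job can be badly served only early or late in its
window, and each time some other window is responsible. These two windows also
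keep $K_t$ short in between, which raises the rate enough to make up for the
loss. The next lemma identifies them.

\begin{lemma}[Two witnesses]\label{lem:witness}
There are times $r\le t_0<t_1\le d$ such that every time in $(t_0,t_1)$ is good,
and there are windows $W_0=[r_0,d_0]$ and $W_1=[r_1,d_1]$ with the following
properties.
\begin{itemize}
\item[(i)] $W_0$ is the window of a job, $r_0\le r$, and
\[
 p\le d+r_0-2t_0,\qquad 2(t_0-r_0)+\max\{d_0,t_0\}\le d .
\]
\item[(ii)] $W_1$ is the window of a job in $\J(t_1)$ or equals $[t_1,D(t_1)]$.
Moreover $d_1\ge d$, and
\[
 p\le2t_1-r-d_1,\qquad r+2(d_1-t_1)\le r_1 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $t\in(r,d)$. There are two ways in which $K_t$ can fail to contain $I$.

Suppose that $t+\mu<d$, and let $W$ attain the minimum $\mu$. Then
$d_W\le t+y_W<d$. So $W$ is not virtual, and agreeability gives $r_W\le r$.
Hence $t+2(t-r)\le t+\mu<d$, which means that $t$ lies in the first third of
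$I$. Call such a time \emph{early}.

Suppose that $t-\lambda>r$, and let $W$ attain the minimum $\lambda$. Then
$r_W=t-x_W>r$. So $d_W\ge d$, by agreeability or because $W$ is virtual. Hence
$t-2(d-t)\ge t-\lambda>r$, which means that $t$ lies in the last third of $I$.
Call such a time \emph{late}.

Every bad time is early or late, and no time is both.

\medskip\noindent\emph{Part (i).}
At an early bad time, $|I\cap K_t|=t+2x_W+y_W-r$. By~\eqref{eq:bad}
and~\eqref{eq:same} we get $t+x_W-r<\ell=d-r-p$. Together with $t+\mu<d$, this
reads
\[
 p<d+r_W-2t,\qquad 2(t-r_W)+\max\{d_W,t\}<d .
\]
Let $t_0$ be the supremum of the early bad times. There are finitely many jobs,
so one window $W_0$ serves for a sequence of such times tending to $t_0$.
Passing to the limit gives~(i). If there is no early bad time, then $t_0=r$ and
$W_0=I$ satisfy~(i).

\medskip\noindent\emph{Part (ii).}
At a late bad time, $|I\cap K_t|=d-t+x_W+2y_W$ and $y_W=d_W-t$. In the same way
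we get $d-t+y_W<d-r-p$. Together with $t-\lambda>r$, this reads
\[
 p<2t-r-d_W,\qquad r+2(d_W-t)<r_W .
\]
Let $t_1$ be the infimum of the late bad times. The set $\J(t)$ is constant on
some interval $[t_1,t_1+\varepsilon)$. So along a suitable sequence of late bad
times $t\to t_1$, the window $W$ is either that of one fixed job in $\J(t_1)$ or
the virtual window $[t,D(t_1)]$. Passing to the limit gives~(ii). If there is no
late bad time, then $t_1=d$ and $W_1=I$ satisfy~(ii).

Finally, $t_0$ lies in the first third of $I$ and $t_1$ in the last third, and
there is no bad time between them.
\end{proof}

\begin{lemma}[Feasibility]\label{lem:feasible}
We have $\int_r^d\rho(t)\,dt\ge p$.
\end{lemma}

\begin{proof}
Take $t_0,t_1,W_0,W_1$ from Lemma~\ref{lem:witness}. Shifting time, and scaling
time and work by the same factor, does not change the rates. So we may assume
$r_0=0$ and $d_1=1$. Then $0\le r<d\le1$. Put
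\[
 U_0=1-2t_0,\qquad U_1=2t_1-1 .
\]
Both are at most $1$. Part~(i) gives $p\le U_0$, $d_0\le U_0$ and $t_0\le U_0$.
Part~(ii) gives $p\le U_1$ and $1-U_1\le r_1\le t_1$. In particular,
$U_0\ge\frac13$ and $U_1\ge\frac13$.

Let $t\in(t_0,t_1)$. The window $W_0$ belongs to $\W(t)$ and has
\begin{equation}\label{eq:w0}
 x=t,\qquad y\le(U_0-t)^+ .
\end{equation}
We claim that $\W(t)$ also contains a window with
\begin{equation}\label{eq:w1}
 x\le(t-1+U_1)^+,\qquad y\le1-t .
\end{equation}
If $W_1$ is the window of a job that has arrived by time $t$, then $W_1$ is such
a window. Otherwise $D(t)\le d_1=1$. Indeed, either $W_1$ belongs to a job that
arrives after $t$, and agreeability applies, or $d_1=D(t_1)\ge D(t)$. In this
case the virtual window $[t,D(t)]$ satisfies~\eqref{eq:w1}.

Applying~\eqref{eq:same} to these two windows gives~\eqref{eq:u1}. Bounding
$\lambda$ by~\eqref{eq:w0} and $\mu$ by~\eqref{eq:w1} gives
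\[
 3u(t)\le\bigl(t+2(U_0-t)^+\bigr)+\bigl(2(t-1+U_1)^++1-t\bigr),
\]
which is~\eqref{eq:u2}. All times in $(t_0,t_1)$ are good, and
$p\le\min\{U_0,U_1\}$. So Lemma~\ref{lem:three} yields
\[
 \int_{t_0}^{t_1}\rho(t)\,dt
 \ \ge\ p\int_{t_0}^{t_1}\frac{dt}{\max\{u(t),p\}}\ \ge\ p .\qedhere
\]
\end{proof}

Lemmas~\ref{lem:rule} and~\ref{lem:feasible} prove the first main result.

\begin{theorem}\label{thm:three}
There is a deterministic online algorithm that schedules every agreeable
instance $\J$, with preemption and migration, on at most $3\cdot\OPT(\J)$
machines.
\end{theorem}

\section{$e$-Competitive Packing-via-Density}

The instance of Theorem~\ref{thm:barrier} has very tight jobs, and its windows
first grow and then shrink. We now show that the optimal factor $e$ is attained
if all jobs are $1/e$-loose, and also if the windows never grow.

\subsection{Loose Jobs}

Let the instance be agreeable with $p_j\le|I_j|/e$ for all $j$. Number the jobs
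so that arrival times and deadlines are both non-decreasing. Whenever
$r_{j+1}\ge d_j$, the algorithm starts afresh with job $j+1$. It therefore
suffices to treat jobs $1,\dots,n$ with $r_{j+1}<d_j$ for all $j<n$. Put
$r_{n+1}=\infty$.

\paragraph{The algorithm.}
We use an auxiliary clock $\sigma$. Job $j$ is \emph{admitted} at a clock value
$\sigma_j$, and one further unit of this clock will suffice to finish it. The
algorithm maintains the real time $\tau(\sigma)$, an arrival pointer $A(\sigma)$
and a deadline pointer $B(\sigma)$. Initially,
\[
 \sigma_1=0,\qquad \tau(0)=r_1+\frac{d_1-r_1}{e},\qquad B(0)=d_1,\qquad
 A(\sigma)=r_1\ \text{ for }\sigma\le0 .
\]
After job $j$ is admitted, and until job $j+1$ is admitted, these evolve by
\begin{equation}\label{eq:system}
 A(\sigma)=\min\{\tau(\sigma),r_{j+1}\},\qquad
 B'(\sigma)=e\bigl(\tau(\sigma)-A(\sigma)\bigr),\qquad
 \tau'(\sigma)=\frac{B(\sigma)-A(\sigma-1)}{e}.
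\end{equation}
Job $j+1$ is admitted at the least $\sigma\ge\sigma_j$ with
$\tau(\sigma)\ge r_{j+1}$ and $B(\sigma)=d_{j+1}$. We use the interval rule with
factor $e$ and
\[
 K_{\tau(\sigma)}=[A(\sigma-1),\ B(\sigma)] .
\]
At times outside the range of $\tau$, take $K_t=[t,t+1]$.

The system has a unique solution with $\tau$ and $B$ locally absolutely
continuous, the derivatives being taken almost everywhere. To see this, solve it
on successive intervals of length at most $1$. On each of them the delayed term
is already known, and the right-hand side is Lipschitz in $(\tau,B)$.

\paragraph{Feasibility.}
The initial values and the speed of $B$ are chosen to preserve the following
identity. Put $\bar A(\sigma)=\int_0^1e^{-v}A(\sigma-v)\,dv$.

\begin{lemma}\label{lem:identity}
For all $\sigma\ge0$ we have $\tau(\sigma)=B(\sigma)/e+\bar A(\sigma)$.
\end{lemma}

\begin{proof}
Almost everywhere, $\bar A'(\sigma)=A(\sigma)-A(\sigma-1)/e-\bar A(\sigma)$.
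Let $Q=B/e+\bar A-\tau$. By~\eqref{eq:system},
\[
 Q'=(\tau-A)+\Bigl(A-\frac{A(\sigma-1)}e-\bar A\Bigr)
 -\frac{B-A(\sigma-1)}e=-Q .
\]
Also $Q(0)=d_1/e+(1-1/e)r_1-\tau(0)=0$. So $Q$ vanishes identically.
\end{proof}

\begin{lemma}\label{lem:wellposed}
The function $\tau$ is strictly increasing, $A$ and $B$ are non-decreasing, and
$\tau<B$. Every job is admitted, and the rule can be evaluated online.
\end{lemma}

\begin{proof}
Since $A\le\tau$, the function $B$ is non-decreasing. We have $B(0)>\tau(0)$.
Suppose that there is a least $\sigma^*>0$ with
$B(\sigma^*)\le\max_{0\le s\le\sigma^*}\tau(s)$. Before $\sigma^*$ we have
$B(\sigma)>A(\sigma-1)$, so $\tau$ is strictly increasing on $[0,\sigma^*]$.
Therefore $A(\sigma^*-v)<\tau(\sigma^*)$ for all $v>0$. Since
$e\int_0^1e^{-v}dv=e-1$, Lemma~\ref{lem:identity} gives
\[
 B(\sigma^*)-\tau(\sigma^*)
 =e\int_0^1e^{-v}\bigl(\tau(\sigma^*)-A(\sigma^*-v)\bigr)\,dv>0,
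\]
a contradiction. So $\tau<B$ and $\tau$ is strictly increasing everywhere. Then
$A$ is non-decreasing by its definition.

Suppose that job $j<n$ has been admitted. As long as $\tau<r_{j+1}$, we have
$B=d_j$ and $\tau'\ge(d_j-r_{j+1})/e>0$. So $\tau$ reaches $r_{j+1}$. From then
on $B'=e(\tau-r_{j+1})$ is positive and increasing, so $B$ reaches $d_{j+1}$.
Thus job $j+1$ is admitted.

Finally, \eqref{eq:system} and the admission test use the data of job $j+1$ only
when $\tau(\sigma)\ge r_{j+1}$, that is, after it has arrived. Since
$\tau<B\le d_n$, the process does not reach the time of the next fresh start.
\end{proof}

\begin{lemma}\label{lem:deadline}
For all $\sigma\ge0$ we have $\tau(\sigma+1)\le B(\sigma)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:system} and Lemma~\ref{lem:identity}, $B'=B+e(\bar A-A)$.
Integrating this linear equation gives
\[
 \frac{B(\sigma+1)}e
 =B(\sigma)+e\int_0^1e^{-w}\bigl(\bar A(\sigma+w)-A(\sigma+w)\bigr)\,dw .
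\]
Add $\bar A(\sigma+1)$ to both sides and use Lemma~\ref{lem:identity} again. We
obtain $B(\sigma)-\tau(\sigma+1)=\Phi(R)$ for the non-decreasing function
$R(w)=A(\sigma+w)$. This is non-negative by Lemma~\ref{lem:kernel}.
\end{proof}

\begin{theorem}\label{thm:loose}
There is a deterministic online algorithm that schedules every agreeable
instance $\J$ of $1/e$-loose jobs, with preemption and migration, on at most
$\lceil e\cdot\OPT(\J)\rceil$ machines. For every $\alpha\in(0,1/e]$, the
optimal competitive factor on agreeable instances of $\alpha$-loose jobs is $e$.
\end{theorem}

\begin{proof}
Fix a job $j$. We have $\tau(\sigma_j)\ge r_j$, and Lemma~\ref{lem:deadline}
gives $\tau(\sigma_j+1)\le B(\sigma_j)=d_j$. Let
$\sigma\in(\sigma_j,\sigma_j+1)$. Then $A(\sigma-1)\le r_j$ and
$B(\sigma)\ge d_j$. So $K=K_{\tau(\sigma)}$ contains $I_j$, and $w_j(K)=p_j$.
Since $ep_j\le|I_j|\le|K|$ and $|K|=e\,\tau'(\sigma)$, the rate of $j$ is
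$p_j/\tau'(\sigma)$. Hence
\[
 \int_{I_j}\rho_j(t)\,dt
 \ \ge\ \int_{\sigma_j}^{\sigma_j+1}
 \frac{p_j}{\tau'(\sigma)}\,\tau'(\sigma)\,d\sigma=p_j .
\]
The theorem follows from Lemmas~\ref{lem:rule} and~\ref{lem:lower}.
\end{proof}

\subsection{Non-increasing Windows}

This class contains the instances with a common deadline and those with equal
window lengths. For a common deadline, the factor $e$ in expectation already
follows from randomized doubling, as noted in~\cite{CMS14}.

\paragraph{The algorithm.}
Put $u(t)=D(t)-t$. Use the interval rule with factor $e$ and
\[
 K_t=[D(t)-e\,u(t),\ D(t)] .
\]

\begin{theorem}\label{thm:monotone}
There is a deterministic online algorithm that schedules every agreeable
instance $\J$ with non-increasing windows, with preemption and migration, on at
most $\lceil e\cdot\OPT(\J)\rceil$ machines. The optimal competitive factor on
this class is $e$.
\end{theorem}

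\begin{proof}
Fix a job, and shift and scale so that its window is $[0,1]$. Let $p$ be its
execution time and $\rho$ its rate. For $t\in[0,1)$, the deadline $D(t)$ belongs
to a most recently arrived job. The window of that job has length at most $1$,
so $u(t)\le1$. Call $t\in[0,1)$ \emph{bad} if $\rho(t)<\min\{1,p/u(t)\}$. If no
time is bad, then $\rho\ge p$ throughout the window and the job finishes.

Otherwise, let $a=D(t)-e\,u(t)$ be the left end of $K_t$ at a bad time $t$. As
$D(t)\ge1$, we must have $a>0$. Then $|[0,1]\cap K_t|-(1-p)=p-a$, and we must
also have $p-a<u(t)$. These two inequalities say that
\[
 u(t)<\frac{D(t)}e\qquad\text{and}\qquad u(t)<\frac{D(t)-p}{e-1}.
\]
Let $t_1$ be the infimum of the bad times and put $D_1=D(t_1)$. Since $D$ is
right-continuous, both inequalities hold at $t_1$ in non-strict form. A time
$t<t_1$ is not bad and has $u(t)\le D_1-t$. So, by Lemma~\ref{lem:cap},
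\[
 \int_0^{t_1}\rho(t)\,dt\ \ge\ \int_{u(t_1)}^{D_1}\min\{1,p/s\}\,ds\ \ge\ p .
\]
The rule is feasible, and Lemmas~\ref{lem:rule} and~\ref{lem:lower} complete the
proof.
\end{proof}

\section{Conclusion}

With preemption, migration and agreeable deadlines, the optimal competitive
factor for arbitrary execution times lies between $e$ and $3$. It equals $e$ for
$1/e$-loose jobs and for non-increasing windows. We have not closed the remaining
gap. By Theorem~\ref{thm:barrier}, a better upper bound needs more than an
interval rule, for example a combination of several intervals or the transfer of
unused capacity between jobs. Our upper bounds do not cover non-preemptive
schedules or non-agreeable deadlines.

\end{document}
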